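# A sharp tail condition for robust partial-residual estimation in partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract** The coefficients of a partially linear model can be estimated by subtracting Nadaraya–Watson fits from the response and the covariates and running a robust regression on the residuals. The first step is not robust, and we ask how heavy the error tails may be before this matters. We consider convex losses with bounded derivative, a fixed number $p$ of sub-Gaussian linear covariates $x$, independent errors with a Lipschitz density, and a nonparametric covariate $z$ on the $d$-dimensional torus. Suppose that $E\varepsilon=0$, $d\le2$ and $E(x\mid z)$ is not constant. We prove that the estimator has the oracle property for all bandwidths with $nh^8\to0$ and $nh^{2d}/\log n\to\infty$ if and only if $P(|\varepsilon|>t)=O(t^{-4/3})$. For $d=3$, with symmetric errors and loss, the exponent is $6/5$. Sufficiency extends to $p=o(\sqrt n)$ for Huber-type losses. For fixed $p$ we also derive limit laws when the errors are in the normal domain of attraction of a strictly $\alpha$-stable law; for $\alpha<1$ we assume two-sided tails and an integrable characteristic function. With Cauchy errors and $nh^{d+4}\to0$, least absolute deviations has more than $8/3$ times its oracle variance.

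**Keywords** partially linear models, M-estimation, oracle property, heavy tails, stable laws

**MSC(2020)** 62F35, 62G08, 62G20, 60F05

## 1 Introduction

Let $(Y_i,x_i,z_i)$, $i=1,\dots,n$, be independent observations from the model
$$Y=x^\top\beta_0+\nu(z)+\varepsilon, \tag{1.1}$$
where $x\in\mathbb R^p$, $z$ is $d$-dimensional and $\nu$ is an unknown smooth function. The partial-residual method [13, 15] eliminates $\nu$ by subtracting kernel estimates of $E(Y\mid z)$ and $E(x\mid z)$, and then applies least squares. Its root-$n$ theory needs a finite error variance.

For heavy-tailed errors, [1] made both steps robust; see also [2, 6]. Zhu, Li and Cui [18] proposed a cheaper procedure, which keeps the ordinary kernel averages and replaces only the least squares step by an M-regression. They remark that the non-robust averages do no harm, because the second step deals with the tails. Their Theorem 2 states an oracle property for $p=o(\sqrt n)$, with bandwidths satisfying $nh^8\to0$ and $nh^{2d}\to\infty$. For a bounded score it asks nothing of the tails beyond a zero mean.

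There are reasons to examine this remark. Kernel averages of infinite-variance errors have stable limits [5], and they spread one outlier over a whole window [17]. Recently [3] used breakdown points to measure how a first stage amplifies contamination, and studied robust scores for symmetric errors with more than five moments. As far as we know, it has not been determined which tails the procedure of [18] tolerates, or how it behaves beyond them.

In this paper we answer both questions for a periodic design. For $d\le2$, fixed $p$ and nonconstant $E(x\mid z)$, the oracle property holds throughout the bandwidth range exactly when $P(|\varepsilon|>t)=O(t^{-4/3})$. In this setting, then, the theorem of [18] needs a tail condition that is not stated there. We also find the sharp number of moments for each bandwidth $h\asymp n^{-\theta}$.

For errors attracted to a stable law we obtain limit distributions. When the mean is finite, the first stage adds a stable, infinitely divisible, deterministic or Gaussian term. When it is infinite, the first stage also changes the leading Gaussian term, through a stable random field built from the kernel.

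Section 2 treats the oracle property and Section 3 the limit distributions. Section 4 gives two examples and Section 5 discusses the scope of the results. The conditions and proofs are in the Appendix.

## 2 The oracle property

### 2.1 The estimator

To exclude boundary effects, we take $z$ to have a density $f$ on the torus $\mathbb R^d/\mathbb Z^d$, with $d\le3$. Write $m(z)=E(x\mid z)$, $u=x-m(z)$ and $\Sigma=E(uu^\top)$. For a kernel $K$, let
$$K_{ij}=K\{(z_j-z_i)/h\}\mathbf 1(j\ne i),\qquad D_i=\sum_jK_{ij},\qquad w_{ij}=K_{ij}/D_i .$$
Put $\widehat Y_i=Y_i-\sum_jw_{ij}Y_j$ and $\widehat x_i=x_i-\sum_jw_{ij}x_j$. The estimator of [18], with a common bandwidth, is any minimizer
$$\widehat\beta\in\arg\min_\beta\sum_{i=1}^n\rho(\widehat Y_i-\widehat x_i^\top\beta). \tag{2.1}$$
Here $\rho$ is convex with bounded derivative $\psi$, for example the Huber loss or the least absolute deviation (LAD) loss. We write $G(t)=E\psi(\varepsilon+t)$, $\gamma=G'(0)$ and $k=nh^d$. The *symmetric case* means that $\varepsilon$ is symmetric and $\rho$ is even.

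A deterministic bandwidth sequence is *admissible* if
$$nh^8\to0\quad\text{and}\quad nh^{2d}/\log n\to\infty .$$
Up to the logarithm, this is the range in [18]. We say that $\widehat\beta$ has the *oracle property* if, for every sequence of unit vectors $a_n$,
$$a_n^\top(\widehat\beta-\beta_0)=\frac1{n\gamma}\sum_{i=1}^na_n^\top\Sigma^{-1}u_i\psi(\varepsilon_i)+o_P(n^{-1/2}). \tag{2.2}$$
This is the usual expansion of the M-estimator that knows $m$ and $\nu+\beta_0^\top m$.

The smoothing bias of the estimate of $m$ is approximately $h^2B(z)$, where, coordinatewise,
$$B=\frac{\mu_2}{2f^2}\operatorname{div}(f^2\nabla m),\qquad \mu_2=\int v_1^2K(v)\,dv .$$
Multiplying a coordinate of $f^2B$ by the same coordinate of $m$ and integrating by parts shows that $B\equiv0$ only if $m$ is constant.

The mechanism behind our results is as follows. An error of size $t\ll k$ shifts about $k$ neighbouring residuals by about $t/k$ each. These shifts are too small to be clipped by $\psi$. They multiply the $\widehat x_i$, whose local mean is $-h^2B$ rather than zero, so the score moves by order $h^2t$. When $h^2$ is close to $n^{-1/4}$, this matters once $t$ reaches $n^{3/4}$. That is the size of the largest of $n$ errors with tail index $4/3$.

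### 2.2 Main results

Let $L(t)=E\min(|\varepsilon|,\varepsilon^2/t)$. The first theorem gives a sufficient condition for any given bandwidth, and allows $p$ to diverge.

**Theorem 1.** *Suppose that Conditions* (C1)–(C5) *in Appendix A hold, $E\varepsilon=0$ and $h$ is admissible. Then $\widehat\beta$ has the oracle property if*
$$\sqrt n\,h^2L\{\min(k,\sqrt n/h^2)\}\to0. \tag{2.3}$$
*In the symmetric case, $h^4kL(k)\to0$ is also sufficient.*

For power bandwidths this gives the exact number of moments required.

**Corollary 1.** *Let $h\asymp n^{-\theta}$ with $1/8<\theta<1/(2d)$, and put*
$$q^*=1+\frac{(1-4\theta)_+}{\min(1+4\theta,\;2-2d\theta)} .$$
*Under* (C1)–(C5)*, the oracle property holds if $E\varepsilon=0$ and $E|\varepsilon|^{q^*}<\infty$. Conversely, let $\rho$ be the Huber or LAD loss and let $1\le q<q^*$. Then some model with $p=1$ satisfies* (C1)–(C5)*, $E\varepsilon=0$ and $E|\varepsilon|^q<\infty$, while $\widehat\beta$ is not root-$n$ consistent.*

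At the usual smoothing bandwidth $h\asymp n^{-1/(d+4)}$, the threshold is $q^*=1+d/8$. The next theorem characterizes the error laws for which every admissible bandwidth works.

**Theorem 2.** *Suppose that* (C1)–(C4) *and* (C5)(i) *hold, $E\varepsilon=0$ and $m$ is not constant. If $d\le2$, let $q=4/3$. If $d=3$, assume the symmetric case and let $q=6/5$. The following are equivalent:*

(i) *$\widehat\beta$ has the oracle property for every admissible bandwidth;*

(ii) *$\widehat\beta-\beta_0=O_P(n^{-1/2})$ for every admissible bandwidth;*

(iii) *$P(|\varepsilon|>t)=O(t^{-q})$ as $t\to\infty$.*

*The implication from* (iii) *to* (i) *also holds under* (C5)(ii)*, where $p=o(\sqrt n)$.*

For $d=3$ without symmetry, a tail of order $t^{-7/5}$ suffices, because the left side of (2.3) is then $O\{(nh^8)^{1/10}\}$. Letting $\theta\downarrow1/8$ in Corollary 1 shows that $7/5$ cannot be lowered for the Huber and LAD losses.

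## 3 Limit distributions under heavy tails

In this section $p$ is fixed, and $n^{-1/\alpha}\sum_i\varepsilon_i$ converges to a strictly $\alpha$-stable law with characteristic function $e^{-\chi}$; see Condition (C6). All the results have one form. They specify a scale $s_n$, a matrix $\Gamma$, a variance $\tau^2$, a rate $\pi_n$ and a random vector $\Xi$ such that, whenever $\sqrt n\,\pi_n\to\lambda\in[0,\infty]$,
$$\begin{aligned}\sqrt n\,s_n^{-1}(\widehat\beta-\beta_0)&\xrightarrow{\mathcal D}\Gamma^{-1}(\mathcal N-\lambda\Xi)&&\text{if }\lambda<\infty,\\ (s_n\pi_n)^{-1}(\widehat\beta-\beta_0)&\xrightarrow{\mathcal D}-\Gamma^{-1}\Xi&&\text{if }\lambda=\infty.\end{aligned} \tag{3.1}$$
Here $\mathcal N\sim N(0,\tau^2\Sigma)$ is independent of $\Xi$.

### 3.1 Errors with a finite mean

For $1<\alpha<2$, Condition (C6) says that $E\varepsilon=0$ and $t^\alpha P(\pm\varepsilon>t)\to c_\pm$ with $c_++c_->0$ [4, Section XVII.5]. Let $\Lambda$ be the measure with $\Lambda(t,\infty)=c_+t^{-\alpha}$ and $\Lambda(-\infty,-t)=c_-t^{-\alpha}$ for $t>0$. Define
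$$J(y)=\int G\{-yK(v)\}\,dv,\qquad J_b(y)=bJ(y/b),\qquad J_\infty(y)=-\gamma y .$$

**Theorem 3.** *Suppose that* (C1)–(C4), (C5)(i) *and* (C6) *hold with $1<\alpha<2$, that $h$ is admissible, and that $k/n^{1/\alpha}\to\kappa\in[0,\infty]$. Then* (3.1) *holds with $s_n=1$, $\Gamma=\gamma\Sigma$, $\tau^2=E\psi^2(\varepsilon)$ and the following choices.*

(i) *If $\kappa>0$, then $\pi_n=h^2n^{1/\alpha-1}$ and*
$$\log Ee^{\mathrm it^\top\Xi}=E\int\big[\exp\{\mathrm it^\top B(z)J_{\kappa f(z)}(y)\}-1+\mathrm i\gamma y\,t^\top B(z)\big]\Lambda(dy).$$
*This law is infinitely divisible, and it is $\alpha$-stable if $\kappa=\infty$.*

(ii) *If $\kappa=0$, then $\pi_n=h^2k^{1-\alpha}$ and $\Xi$ is the constant*
$$E\{f(z)^{1-\alpha}B(z)\}\int\{J(y)+\gamma y\}\Lambda(dy).$$

(iii) *If $\kappa=0$, then in the symmetric case one may take $\pi_n=h^2(k^{2-\alpha}/n)^{1/2}$ and*
$$\Xi\sim N\Big(0,\;E\{f(z)^{2-\alpha}B(z)B(z)^\top\}\int J^2\,d\Lambda\Big).$$

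In (i), a few very large errors determine the extra term. In (ii), many errors are large enough to saturate $\psi$ across their windows. They can produce a bias, although both $E\varepsilon$ and $E\psi(\varepsilon)$ are zero.

### 3.2 Errors with an infinite mean

For $\alpha\le1$ the kernel average of the errors does not tend to zero. Its local limit is the stationary stable moving average $Z(v)$, $v\in\mathbb R^d$, defined by [14, Chapter 3]
$$E\exp\Big\{\mathrm i\sum_at_aZ(v_a)\Big\}=\exp\Big[-\int\chi\Big\{\sum_at_aK(y-v_a)\Big\}dy\Big].$$
Take $Z$ independent of $\varepsilon$. For $\alpha=1$, put
$$\Psi(v)=G\{-Z(v)\},\qquad \sigma_*^2=E[\psi\{\varepsilon-Z(0)\}-\Psi(0)]^2,\qquad \Gamma=E[G'\{-Z(0)\}]\,\Sigma .$$
For $\alpha<1$, let $g_Z$ be the density of $Z(0)$, and put $\sigma_*^2=0$,
$$\Psi(v)=\psi(\infty)\mathbf 1\{Z(v)<0\}+\psi(-\infty)\mathbf 1\{Z(v)>0\},$$
$$\Gamma=\{\psi(\infty)-\psi(-\infty)\}\,g_Z(0)\,E\{f(z)^{1-1/\alpha}uu^\top\}.$$

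**Theorem 4.** *Suppose that* (C1)–(C4), (C5)(i) *and* (C6) *hold with $0<\alpha\le1$, and that $h$ is admissible. Then* (3.1) *holds with $s_n=k^{1/\alpha-1}$, the above $\Gamma$,*
$$\tau^2=\sigma_*^2+E\Big\{\Psi(0)-\int K(v)\Psi(v)\,dv\Big\}^2>\sigma_*^2,$$
*$\pi_n=h^2$ and $\Xi=E\Psi(0)\,EB(z)$. In the symmetric case one may instead take $\pi_n=h^{2+d/2}$ and*
$$\Xi\sim N\Big(0,\;E\{f(z)B(z)B(z)^\top\}\int E\{\Psi(0)\Psi(v)\}\,dv\Big).$$

Thus in the symmetric case with $nh^{d+4}\to0$, the estimator is asymptotically normal even though the first stage is inconsistent. For $\alpha<1$ its error has exact order $k^{1/\alpha-1}/\sqrt n$, so a wider window makes it worse.

## 4 Examples

### 4.1 Cauchy errors

Consider LAD with standard Cauchy errors and an admissible bandwidth with $nh^{d+4}\to0$. Then $G(t)=(2/\pi)\arctan t$ and $Z(0)$ is standard Cauchy. Hence $\Psi(0)$ is uniform on $(-1,1)$ and $\sigma_*^2=2/3$. Since $\varepsilon-Z(0)$ is Cauchy with scale 2, we have $\Gamma=\Sigma/\pi$.

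The limiting covariance is therefore $\pi^2\tau^2\Sigma^{-1}$, against $(\pi^2/4)\Sigma^{-1}$ for the oracle. The ratio is
$$4\tau^2=\frac83+4E\Big\{\Psi(0)-\int K\Psi\Big\}^2>\frac83 .$$
Every kernel satisfying (C4) thus loses more than $5/8$ of the oracle's efficiency. If the Fourier transform of $K$ is nonnegative, formula (F.2) below shows that the ratio is at most 4.

### 4.2 Student errors

Let $d=2$, let $m$ be nonconstant, and consider LAD with Student errors on $\alpha$ degrees of freedom. By Theorems 2 and 4, every admissible bandwidth gives the oracle property exactly when $\alpha\ge4/3$. The $t(2)$ errors simulated in [18] lie on the safe side of this threshold.

For $h=n^{-1/6}$, Theorems 1 and 4 give the following. The oracle estimator itself is root-$n$ normal in all three cases.

| Degrees of freedom | Order of $\widehat\beta-\beta_0$ | Limit |
|---|---|---|
| $\alpha>1$ | $n^{-1/2}$ | oracle normal law |
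| $\alpha=1$ | $n^{-1/2}$ | normal, with more than $8/3$ times the oracle variance |
| $\alpha<1$ | $n^{(4-7\alpha)/(6\alpha)}$ | normal |

## 5 Discussion

Making only the second step robust gives real but limited protection. For a loss with bounded derivative, it lowers the moment requirement from the 2 of least squares to at most $4/3$ when $d\le2$.

The negative results also bear on the SCAD-penalized estimator of [18]. Suppose that estimator selects the true submodel and its nonzero coordinates lie in the flat part of the penalty. Then, by convexity of $\rho$, it is the estimator (2.1) for that submodel.

Several cases are not covered. We use a periodic design, a deterministic bandwidth and a loss with fixed scale. Necessity and the limit laws are proved only for fixed $p$. For $d=3$ without symmetry, we have the sharp exponent but no characterization of individual laws. One-sided tails with $\alpha<1$ are excluded. Finally, if $\Xi=0$ and $\lambda=\infty$, then (3.1) gives only an upper bound on the rate.

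## References

1. Bianco A, Boente G. Robust estimators in semiparametric partly linear regression models. J Statist Plann Inference, 2004, 122: 229–252
2. Boente G, He X M, Zhou J H. Robust estimates in generalized partially linear models. Ann Statist, 2006, 34: 2856–2878
3. Čížek P, Čížková V. Robust treatment estimation with high-dimensional controls. arXiv:2612.02095, 2026
4. Feller W. An Introduction to Probability Theory and Its Applications, vol. II, 2nd ed. New York: Wiley, 1971
5. Hall P, Peng L, Yao Q. Prediction and nonparametric estimation for time series with heavy tails. J Time Ser Anal, 2002, 23: 313–331
6. Henry G, Rodriguez D. Robust estimators in partly linear regression models on Riemannian manifolds. arXiv:1008.0446, 2010
7. Hjort N L, Pollard D. Asymptotics for minimisers of convex processes. Preprint, 1993; arXiv:1107.3806
8. Hsu D, Kakade S M, Zhang T. A tail inequality for quadratic forms of subgaussian random vectors. Electron Commun Probab, 2012, 17(52): 1–6
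9. Janson S. Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. Ann Probab, 1988, 16: 305–312
10. Ledoux M, Talagrand M. Probability in Banach Spaces. Berlin: Springer, 1991
11. Pinelis I. Optimum bounds for the distributions of martingales in Banach spaces. Ann Probab, 1994, 22: 1679–1706
12. Pollard D. Asymptotics for least absolute deviation regression estimators. Econometric Theory, 1991, 7: 186–199
13. Robinson P M. Root-N-consistent semiparametric regression. Econometrica, 1988, 56: 931–954
14. Samorodnitsky G, Taqqu M S. Stable Non-Gaussian Random Processes. New York: Chapman and Hall, 1994
15. Speckman P. Kernel smoothing in partial linear models. J Royal Statist Soc Ser B, 1988, 50: 413–436
16. Surgailis D. Stable limits of empirical processes of moving averages with infinite variance. Stochastic Process Appl, 2002, 100: 255–274
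17. Uehara E. SHIFT: Robust double machine learning for average dose-response functions under heavy-tailed contamination. arXiv:2605.00176, 2026
18. Zhu L P, Li R Z, Cui H J. Robust estimation for partially linear models with large-dimensional covariates. Sci China Math, 2013, 56: 2069–2088

## Appendix Proofs of theorems

### Appendix A Regularity conditions

Throughout, $c$ and $C$ are positive constants that may change from line to line.

**(C1)** The loss $\rho$ is convex and its right derivative $\psi$ is bounded. Moreover, $G(0)=0$ and $\gamma=G'(0)>0$.

**(C2)** The error is independent of $(x,z)$ and has a fixed Lipschitz density $g$.

**(C3)** The functions $f>0$ and $\nu$ are fixed, with $f\in C^1$ and $\nu\in C^2$. The function $m$ is $C^2$, and its first and second partial derivatives are bounded in Euclidean norm uniformly in $n$. For all $a$, $E\{\exp(a^\top u)\mid z\}\le\exp(C\|a\|^2)$. The eigenvalues of $\Sigma$ are at least $c$.

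**(C4)** The kernel is a radially symmetric Lipschitz probability density supported in the unit ball.

**(C5)** Either (i) $p$ and the law of $(x,z)$ are fixed, or (ii) $p^2/n\to0$, $\psi$ is absolutely continuous and $\psi'$ has bounded variation. The Huber loss qualifies for (ii).

**(C6)** For some $0<\alpha<2$, $n^{-1/\alpha}\sum_{i\le n}\varepsilon_i$ converges in distribution to a nondegenerate strictly $\alpha$-stable law with characteristic function $e^{-\chi}$. If $\alpha<1$, this law has positive density at zero and the characteristic function $\phi$ of $\varepsilon$ is integrable.

Under (C1) and (C2), $G'(t)=\int g(y-t)\,d\psi(y)$ is bounded and Lipschitz. Put $H(y)=G(-y)+\gamma y$. Since $\psi$ is monotone,
$$E|\psi(\varepsilon+y)-\psi(\varepsilon+y')|\le C|y-y'|,\qquad |H(y)|\le C\min(|y|,y^2). \tag{A.1}$$
Condition (C6) gives $\log\phi(t)=-\chi(t)+o(|t|^\alpha)$ as $t\to0$. Because $\varepsilon$ has a density, it follows that
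$$|\phi(t)|\le\exp\{-c\min(|t|^\alpha,1)\}\quad\text{for all }t. \tag{A.2}$$

### Appendix B Preliminary lemmas

Write $v_{ij}=(z_j-z_i)/h$ and $\Sigma(z)=E(uu^\top\mid z)$, and set
$$S_i=\sum_jw_{ij}\varepsilon_j,\qquad b_i^\nu=\nu(z_i)-\sum_jw_{ij}\nu(z_j),\qquad b_i^m=m(z_i)-\sum_jw_{ij}m(z_j).$$
With $e_i=\varepsilon_i-S_i$, we have
$$r_i:=\widehat Y_i-\widehat x_i^\top\beta_0=e_i+b_i^\nu,\qquad \widehat x_i=u_i-\sum_jw_{ij}u_j+b_i^m .$$

**Lemma 1.** *Almost surely, the following hold for large $n$, uniformly in the indices.*

(i) *For every continuous $F$ of compact support, $k^{-1}\sum_jF(v_{ij})-f(z_i)\int F\to0$. In particular, $D_i\sim kf(z_i)$, $w_{ij}\le C/k$, $\sum_iw_{ij}\to1$, and at most $Ck$ indices $j$ have $\|v_{ij}\|\le4$.*

(ii) *We have $|b_i^\nu|\le C(h^2+n^{-1/2})$ and $\|b_i^m+h^2B_i\|=o(n^{-1/2})$, where the vectors $B_i$ depend only on the design and $\|B_i\|\le C$. Under* (C5)(i)*, $B_i-B(z_i)\to0$.*

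(iii) *If $0<\|v_{il}\|\le2$, the vectors $\zeta_j=(K_{ij},(K_{lj}-K_{ij})/\|v_{il}\|)^\top$, $j\ne i,l$, are bounded, and $\sum_j(y^\top\zeta_j)^2\ge ck\|y\|^2$ for all $y\in\mathbb R^2$.*

*Proof.* Given $z_i$ (and $z_l$), each relevant sum has independent bounded terms whose second moments total $O(k)$. Bernstein's inequality, in Hilbert space where needed [11], bounds its deviation from its mean by $C\sqrt{k\log n}=o(k)$ outside an event of probability $O(n^{-4})$. By the Borel–Cantelli lemma it remains to compute the means. For (i) this is immediate, and a countable dense family of functions $F$ suffices.

For (ii), apply this argument to $h^{-1}\sum_jK_{ij}\{m(z_j)-m(z_i)\}$. By Taylor's formula its mean is $O(kh)$, and equals $kh\{f(z_i)B(z_i)+o(1)\}$ under (C5)(i). The deviation contributes $O(h\sqrt{\log n/k})$ to $b_i^m$. This is $o(n^{-1/2})$ if $d=1$. It is $o(h^2)$ if $d=2,3$, and we then absorb it into $B_i$. The same argument applies to $\nu$.

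For (iii), boundedness follows from the Lipschitz property of $K$. With $v=v_{il}$, the mean of the sum is at least $ckI$, where
$$I=\int\big[y_1K(t)+y_2\{K(t-v)-K(t)\}/\|v\|\big]^2dt .$$
The Fourier transform $\widehat K$ is real and exceeds $1/2$ on $\|\xi\|\le1/2$. Keeping only the imaginary part in Plancherel's formula gives
$$I\ge cy_2^2\int_{\|\xi\|\le1/2}\frac{\sin^2(\xi^\top v)}{\|v\|^2}\,d\xi\ge cy_2^2 .$$
Also $I^{1/2}\ge c|y_1|-C|y_2|$. Hence $I\ge c\|y\|^2$. □

From now on, expectations of indexed quantities are conditional on the design unless stated otherwise. Uniform convergence in the indices is checked along subsequences on which $z_i$ and $v_{il}$ converge. Note that $S_i$ is independent of $\varepsilon_i$, and that $e_i$ involves only errors within distance $h$ of $z_i$.

Define
$$V=\sum_i\widehat x_i\psi(r_i),\qquad \omega_j=\psi(r_j)-\sum_iw_{ij}\psi(r_i),$$
$$T=\sum_iB_i\psi(e_i),\qquad M=\sum_iB_iG(-S_i).$$
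Let $\mathcal F$ be the $\sigma$-field generated by all the $z_i$ and $\varepsilon_i$. The $\omega_j$ are bounded and $\mathcal F$-measurable. Given $\mathcal F$, the $u_j$ are independent and centred.

**Lemma 2.** *In Euclidean norm,*
$$V=\sum_j\omega_ju_j-h^2T+o_P(\sqrt n). \tag{B.1}$$
*If $E\varepsilon=0$, then $T=M+O_P(\sqrt n)$ and, uniformly in $i$,*
$$E\min(|S_i|,S_i^2)\le CL(k),\qquad E|S_i|\to0,\qquad E\{\omega_i-\psi(\varepsilon_i)\}^2\to0 .$$

*Proof.* We have $V=\sum_j\omega_ju_j+\sum_ib_i^m\psi(r_i)$. Replacing $b_i^m$ by $-h^2B_i$ costs $o(\sqrt n)$. By (A.1), then replacing $r_i$ by $e_i$ costs $O_P\{nh^2(h^2+n^{-1/2})\}=o_P(\sqrt n)$. This proves (B.1).

Suppose that $E\varepsilon=0$. Let $X=\sum_{j\le N}a_j\varepsilon_j$ with $\|a_j\|\le C/t$. Split each error at level $t$ and centre both parts, so that $X=X'+X''$. Since $\min(\|X\|,\|X\|^2)\le4\|X'\|^2+2\|X''\|$, we obtain
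$$E\min(\|X\|,\|X\|^2)\le CNL(t)/t. \tag{B.2}$$
Taking $t=k$ gives the first bound, and $E|S_i|\to0$ follows because $L(k)\to0$. By (A.1), $E|\psi(r_i)-\psi(\varepsilon_i)|\to0$. Together with $E\{\sum_iw_{ij}\psi(\varepsilon_i)\}^2\le C/k$, this gives the claim about $\omega_i$.

Finally, let $\xi_i=\psi(e_i)-G(-S_i)$, which has mean zero given all errors other than $\varepsilon_i$. For $l\ne i$, let $\xi_i^{(l)}$ be $\xi_i$ with $\varepsilon_l$ replaced by zero. Then $E\xi_i^{(l)}\xi_l=0$, so
$$|E\xi_i\xi_l|\le CE|\xi_i-\xi_i^{(l)}|\le Cw_{il}E|\varepsilon| .$$
Summing gives $E\|T-M\|^2\le Cn$. □

The remaining lemmas assume (C5)(i) and cover two settings. In the first, $E\varepsilon=0$, $s=1$ and $\Gamma=\gamma\Sigma$. In the second, the conditions of Theorem 4 hold, $s=k^{1/\alpha-1}$ and $\Gamma$ is as in Subsection 3.2. Let $g_z$ be the density of $\varepsilon$ in the first setting, of $\varepsilon-Z(0)$ if $\alpha=1$, and of $-f(z)^{1/\alpha-1}Z(0)$ if $\alpha<1$. These densities are uniformly bounded and equicontinuous.

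**Lemma 3.** (i) *In the second setting, if $i\ne l$, $z_i\to z$ and $v_{il}\to v$, then*
$$(\varepsilon_i,\varepsilon_l,S_i/s,S_l/s)\xrightarrow{\mathcal D}\big(\varepsilon,\varepsilon',f(z)^{1/\alpha-1}Z(0),f(z)^{1/\alpha-1}Z(v)\big),$$
*where $\varepsilon$, $\varepsilon'$ and $Z$ are independent.*

(ii) *In both settings, the density $g_i$ of $e_i/s$ satisfies $\max_i\|g_i-g_{z_i}\|_\infty\to0$.*

(iii) *In both settings, if $0<\|v_{il}\|\le2$, the density of $(e_i,e_l)/s$ is at most $C/\|v_{il}\|$.*

*Proof.* (i) Drop the negligible terms $w_{il}\varepsilon_l$ and $w_{li}\varepsilon_i$. The log characteristic function of the last two coordinates is then $\sum_{j\ne i,l}\log\phi\{(t_1w_{ij}+t_2w_{lj})/s\}$. It has $O(k)$ nonzero terms, with arguments of order $k^{-1/\alpha}$. By (C6) and Lemma 1(i), it tends to
$$-f(z)^{1-\alpha}\int\chi\{t_1K(y)+t_2K(y-v)\}\,dy .$$

For (ii) and (iii), suppose first that $s=1$. Then $g_i(y)=Eg(y+S_i)$, and (ii) follows from the Lipschitz property of $g$ and the convergence in law of $S_i$. Given the other errors, $(e_i,e_l)$ is an affine image of $(\varepsilon_i,\varepsilon_l)$ with determinant $1-w_{il}w_{li}\ge1/2$. This proves (iii).

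Now let $\alpha<1$. Write $t_1w_{ij}+t_2w_{lj}=y^\top\zeta_j$, where
$$y_1=t_1/D_i+t_2/D_l,\qquad y_2=\|v_{il}\|t_2/D_l .$$
The function $\min(t^\alpha,1)/t^2$ decreases on $t>0$, and $|y^\top\zeta_j|\le C\|y\|$. Lemma 1(iii) therefore gives
$$\sum_j\min(|y^\top\zeta_j|^\alpha,1)\ge ck\min(\|y\|^\alpha,1).$$
By (A.2), the characteristic function of $(e_i,e_l)$ has modulus at most
$$\exp(-ck\|y\|^\alpha)+e^{-ck}|\phi(t_1-w_{li}t_2)\phi(t_2-w_{il}t_1)| .$$
Since $dt=D_iD_l\,dy/\|v_{il}\|$, its integral is at most $Ck^{2-2/\alpha}/\|v_{il}\|+Ce^{-ck}$. As $k^{2-2/\alpha}=s^{-2}$, Fourier inversion proves (iii).

In the same way, the characteristic function of $e_i/s$ is bounded by $e^{-c|t|^\alpha}+e^{-ck}|\phi(t/s)|$. The second term has integral $o(1)$. Thus (ii) follows from (i) and dominated convergence. □

**Lemma 4.** *In both settings, let $n^{-1/2}\le\varrho\le n^{-1/4}$.*

(i) *If $V=O_P(n\varrho)$, then $\widehat\beta-\beta_0=s\Gamma^{-1}V/n+o_P(s\varrho)$.*

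(ii) *If $\widehat\beta-\beta_0=O_P(s\varrho)$, then $V=O_P(n\varrho)$.*

*Proof.* Let $R(r,t)=\rho(r-t)-\rho(r)+t\psi(r)\ge0$. Then $\widehat\theta=(\widehat\beta-\beta_0)/(s\varrho)$ minimizes $\mathcal R(\theta)-\theta^\top V/(n\varrho)$, where
$$\mathcal R(\theta)=\frac1n\sum_iR_i,\qquad R_i=\frac{R(r_i,t_i)}{s\varrho^2},\qquad t_i=s\varrho\,\widehat x_i^\top\theta .$$
We show that $\mathcal R(\theta)\to\theta^\top\Gamma\theta/2$ in probability for each fixed $\theta$. Condition on all the covariates. By (C3) we may assume that $\max_i\|\widehat x_i\|\le\ell:=\log n$, so that $\max_i|t_i|/s\to0$.

We have $R(r,t)=\int R_0(r-y,t)\,d\psi(y)$. Here, for almost every $r$, $R_0(r,t)$ equals $|r-t|$ when $r$ lies between $0$ and $t$, and vanishes otherwise. In particular, $\int R_0(r,t)\,dr=t^2/2$. By Lemma 3(ii),
$$ER_i=\tfrac12(\widehat x_i^\top\theta)^2\{\gamma(z_i)+o(1)\},\qquad \gamma(z)=\lim_n\int g_z(y/s)\,d\psi(y).$$
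Since $E\|\widehat x_i-u_i\|^2\to0$ and $E\{\gamma(z)uu^\top\}=\Gamma$, the conditional mean of $\mathcal R(\theta)$ has the required limit.

The variables $R_i$ and $R_l$ are independent if $\|v_{il}\|>2$. For other pairs, the bounds $R_i\le C\ell\sqrt n$ and $ER_l\le C\ell^2$, together with Lemma 3(iii), give
$$ER_iR_l\le C\ell^4\min(\sqrt n,\|v_{il}\|^{-1}).$$
So the conditional variance of $\mathcal R(\theta)$ is bounded by a function of the design whose unconditional mean is $O\{\ell^4(n^{-1/2}+h^d\log n)\}=o(1)$. This proves the convergence.

We now use two standard facts [7, 12]. Pointwise convergence in probability of convex functions is uniform on compact sets. Moreover, if the limit is $\theta^\top\Gamma\theta/2$ with $\Gamma$ positive definite and $V_n=O_P(1)$, then any minimizer of $\mathcal R(\theta)-\theta^\top V_n$ is $\Gamma^{-1}V_n+o_P(1)$. This gives (i). For (ii), compare $\widehat\theta$ with $\widehat\theta+V/\|V\|$ to get
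$$\|V\|/(n\varrho)\le\mathcal R(\widehat\theta+V/\|V\|)=O_P(1).\qquad\square$$

**Lemma 5.** *In both settings, suppose that $\pi_n\le h^2$,*
$$n^{-1}\sum_j\omega_j^2\Sigma(z_j)\xrightarrow{P}\tau^2\Sigma\quad\text{and}\quad h^2T/(n\pi_n)\xrightarrow{\mathcal D}\Xi .$$
*Then* (3.1) *holds.*

*Proof.* Given $\mathcal F$, Lyapunov's theorem shows that $n^{-1/2}\sum_j\omega_ju_j$ is asymptotically $N(0,\tau^2\Sigma)$. As $T$ is $\mathcal F$-measurable, the two limits hold jointly and are independent. Apply (B.1) and Lemma 4(i) with $\varrho=\max(n^{-1/2},\pi_n)$. □

### Appendix C Proof of Theorem 1

*The score.* Write
$$M=-\gamma\sum_j\Big(\sum_iw_{ij}B_i\Big)\varepsilon_j+\sum_iB_iH(S_i).$$
By (B.2) with $t=\sqrt n/h^2$, the first sum is $o_P(\sqrt n/h^2)$ if $\sqrt nh^2L(\sqrt n/h^2)\to0$. By (A.1) and Lemma 2, the second is $O_P\{nL(k)\}$. Since $L$ is nonincreasing, (2.3) gives $h^2M=o_P(\sqrt n)$.

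In the symmetric case, $EG(-S_i)=0$ and $EG(-S_i)^2\le CL(k)$. Each term of $M$ is correlated with at most $Ck$ others, so $E\|M\|^2\le CnkL(k)$. Hence $h^4kL(k)\to0$ gives the same conclusion.

In either case, Lemma 2 yields
$$V=\sum_j\omega_ju_j+o_P(\sqrt n). \tag{C.1}$$
Under (C5)(i), the theorem follows from Lemma 2 and Lemma 4(i) with $\varrho=n^{-1/2}$.

*Diverging $p$.* Assume (C5)(ii), and put $\bar\Gamma=n^{-1}\sum_i\psi'(r_i)\Sigma(z_i)$. The function $\psi'$ is a difference of bounded monotone functions, so $E|\psi'(r_i)-\psi'(\varepsilon_i)|\to0$ as in (A.1). The matrix $n^{-1}\sum_i\psi'(\varepsilon_i)\Sigma(z_i)-\gamma\Sigma$ has unconditional mean squared Frobenius norm $O(p/n)$. Thus $\|\bar\Gamma-\gamma\Sigma\|=o_P(1)$ in operator norm.

Fix $A>0$, let $\varrho=A\sqrt{p/n}$, and define
$$V(\delta)=\sum_i\widehat x_i\psi(r_i-\widehat x_i^\top\delta),\qquad \Delta(\delta)=V(\delta)-V+n\bar\Gamma\delta .$$
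We claim that, for every $\mathcal F$-measurable unit vector $a$,
$$\sup_{\|\delta\|\le\varrho}|a^\top\Delta(\delta)|=o_P(\sqrt n),\qquad \sup_{\|\delta\|\le\varrho}\|\Delta(\delta)\|=o_P(\sqrt{np}). \tag{C.2}$$

First we replace $\widehat x_i$ by $u_i$. Let $U$ and $\widehat X$ be the matrices with rows $u_i^\top$ and $\widehat x_i^\top$, and let $W=(w_{ij})$. For a matrix $Q$ determined by the design and a fixed unit vector $b$, [8] gives
$$P\{\|QUb\|^2>C(\|Q\|_F^2+t\|Q\|^2)\}\le e^{-t}.$$
A $1/2$-net of size $5^p$ then gives $\|QU\|^2=O_P(\|Q\|_F^2+p\|Q\|^2)$. Since $\|W\|\le C$ and $\|W\|_F^2\le Cn/k$, we obtain $\|U\|^2=O_P(n)$ and
$$\|\widehat X-U\|^2=O_P(n/k+p+nh^4)=o_P(\sqrt n).$$
As $\psi$ is Lipschitz, the replacement changes $V(\delta)-V$ by at most
$$C\varrho\|\widehat X-U\|(\|\widehat X\|+\|U\|)=o_P(\sqrt n).$$

Next consider $\sum_i(a^\top u_i)\{\psi(r_i-u_i^\top\delta)-\psi(r_i)\}$, centred given $\mathcal F$. We use symmetrization and the contraction principle [10, Theorem 4.12], which allows Lipschitz maps vanishing at zero to be removed from a Rademacher supremum at the cost of a constant. With independent signs $\sigma_i$, the supremum over $\delta$ has conditional second moment at most
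$$C\varrho^2E\Big(\Big\|\sum_i\sigma_i(a^\top u_i)u_i\Big\|^2\,\Big|\,\mathcal F\Big)\le C\varrho^2np=O(p^2).$$
Summing over the coordinate vectors $a$ bounds the vector version by $O_P(p^{3/2})$.

Finally we treat the conditional mean. We have
$$|\psi(r-t)-\psi(r)+t\psi'(r)|\le|t|\int\mathbf 1(|r-y|\le|t|)\,|d\psi'|(y).$$
The conditional fourth moments of linear forms in $u_i$ are bounded. Hence, uniformly in $a$ and $\delta$, the conditional mean differs from $-na^\top\bar\Gamma\delta$ by at most
$$C\varrho\sum_i\int\min\{1,\varrho^2/(r_i-y)^2\}\,|d\psi'|(y).$$
Each $r_i$ has a bounded density, so this is $O_P(n\varrho^2)=O_P(p)$. Since $p=o(\sqrt n)$, (C.2) follows.

By (C.1), $\|V\|=O_P(\sqrt{np})$. For large $A$, (C.2) therefore gives $\delta^\top V(\delta)<0$ on the whole sphere $\|\delta\|=\varrho$, with probability arbitrarily close to one. By convexity, $\widehat\delta=\widehat\beta-\beta_0$ then lies inside the sphere, and $V(\widehat\delta)=0$. Taking $a$ proportional to $\bar\Gamma^{-1}a_n$ in (C.2) gives
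$$a_n^\top\widehat\delta=n^{-1}\sum_j\omega_ja_n^\top\bar\Gamma^{-1}u_j+o_P(n^{-1/2}).$$
The difference between this average and the one in (2.2) has conditional mean zero and conditional variance $o_P(1/n)$. This proves (2.2). □

### Appendix D Proof of Theorem 2

Under (iii), $L(t)=O(t^{1-q})$. For $d\le2$, the left side of (2.3) is
$$O\{(nh^8)^{1/3}+(nh^{12-2d})^{1/6}\}=o(1).$$
For $d=3$, $h^4kL(k)=O\{(nh^8)^{4/5}\}$. So Theorem 1 gives (i), under either part of (C5). Clearly (i) implies (ii).

Suppose that (ii) holds and (iii) fails. By Lemmas 4(ii) and 2,
$$h^2M=O_P(\sqrt n)\quad\text{for every admissible bandwidth.} \tag{D.1}$$
We shall plant a few extra large errors. They will be too few to change the law of the sample, yet numerous enough to contradict (D.1).

Assume that the right tail violates (iii); the left tail is treated by reversing signs. Let $\vartheta=3/4$ if $d\le2$ and $\vartheta=5/8$ if $d=3$, so that $\vartheta q=2\vartheta-1/2$. Put $t=n^\vartheta$. Along a subsequence there are numbers $A\to\infty$ with $A\le\log n$ and
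$$P(\varepsilon>t)\ge An^{1/2-2\vartheta}.$$
On this subsequence take
$$h=A^{-1/18}n^{-1/8},\qquad N=A^{1/3}n^{3/4-\vartheta},$$
and elsewhere take $h=n^{-1/7}$. This bandwidth is admissible, and $k\ge A^{-1/6}t$ on the subsequence. Direct substitution gives
$$\frac{N^2}{nP(\varepsilon>t)}\to0,\qquad N^2h^d\to0,\qquad \frac Nt\to0,\qquad \frac{h^2N\min(t,k)}{\sqrt n}\ge A^{1/18}. \tag{D.2}$$

Since $B\not\equiv0$, there are a unit vector $a$ and a ball on which $a^\top B\ge c>0$. Mark each index whose $z_j$ lies in the concentric ball of half the radius, independently with probability $N/n$. Replace each marked error by an independent draw from the law of $\varepsilon$ given $\varepsilon>t$. Let $M'$ be the resulting value of $M$.

For one coordinate, the likelihood ratio of the new law to the old has variance at most $(N/n)^2/P(\varepsilon>t)$. By (D.2), the chi-square divergence between the laws of the two samples tends to zero. Hence (D.1) also holds for $M'$.

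By (D.2) and $E|\varepsilon|<\infty$, the following hold with probability tending to one:

- there are at least $cN$ marks;
- the marked points are more than $2h$ apart;
- every marked error has increased by at least $t/2$.

On this event no term of $a^\top M$ increases, because $G$ is monotone and $a^\top B_i\ge c/2$ for every affected $i$.

Choose $\epsilon>0$ such that $G'\ge\gamma/2$ on $[-2\epsilon,2\epsilon]$. For each marked $j$, at least $ck$ indices $i$ have $w_{ij}\ge c/k$. The marks are independent of the original $S_i$, and $\max_iP(|S_i|>\epsilon)\to0$. Therefore all but $o_P(Nk)$ of these pairs $(i,j)$ have $|S_i|\le\epsilon$. For each such pair, $G(-S_i)$ falls by at least $c\min(t/k,1)$. Thus
$$a^\top(M-M')\ge cN\min(t,k)$$
with probability tending to one. By the last part of (D.2), this contradicts (D.1) for $M$ and $M'$. □

### Appendix E Proofs of Theorem 3 and Corollary 1

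*Proof of Theorem 3.* By Lemma 2, the variance condition of Lemma 5 holds with $\tau^2=E\psi^2(\varepsilon)$. Also $T-M=O_P(\sqrt n)$, which is negligible in all three cases. It remains to find the limit of $M$. We replace it by a sum of functions of single errors, a device used for heavy-tailed moving averages in [16].

*Step 1.* We show that, uniformly in $i$,
$$\mathcal D_i:=G(-S_i)-\sum_jG(-w_{ij}\varepsilon_j)\quad\text{satisfies}\quad E|\mathcal D_i|+E\mathcal D_i^2=o(\eta), \tag{E.1}$$
where $\eta=k^{1-\alpha}$.

Fix $t\in(0,1)$. Let $X_j=w_{ij}\varepsilon_j$, $X_j'=X_j\mathbf 1(|X_j|\le t)$ and $S'=\sum_jX_j'$. Let $N$ count the $j$ with $|X_j|>t$. The tail bound and $E\varepsilon=0$ give
$$EN=O_t(\eta),\qquad \sum_j|EX_j'|=O_t(\eta),\qquad \sum_jE|X_j'|^r\le C\eta t^{r-\alpha}\quad(r=2,4).$$
Write $\mathcal D_i=\mathcal D'+\mathcal D''$, where
$$\mathcal D'=G(-S')-\sum_jG(-X_j')=H(S')-\sum_jH(X_j').$$
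Since $|\mathcal D'|\le C(S'^2+\sum_jX_j'^2)$, we have $E|\mathcal D'|+E\mathcal D'^2\le C\eta t^{2-\alpha}+O_t(\eta^2)$.

The remainder $\mathcal D''$ vanishes when $N=0$. When $N=1$, it is bounded by $C\min(|S'|,1)$, and $S'$ does not involve the large term. By independence, this event contributes $O_t(\eta^{3/2})$ to $E|\mathcal D''|+E\mathcal D''^2$. When $N\ge2$, we have $|\mathcal D''|\le CN$, and the contribution is at most $CE\{N(N-1)\}=O_t(\eta^2)$. Letting $n\to\infty$ and then $t\to0$ proves (E.1).

Define
$$M^*=\sum_j\Upsilon_j(\varepsilon_j),\qquad \Upsilon_j(y)=\sum_iB_iG(-w_{ij}y).$$
By (E.1), $M-M^*=o_P(nk^{1-\alpha})$. In the symmetric case the $\mathcal D_i$ are centred, and each is correlated with at most $Ck$ others. Then also $M-M^*=o_P\{(nk^{2-\alpha})^{1/2}\}$.

*Step 2.* Suppose that $F_n(0)=F(0)=0$, that $F_n'\to F'$ pointwise, and that $|F_n'(y)-F_n'(0)|\le C\min(|y|,1)$. Then, as $A\to\infty$,
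$$A^\alpha EF_n(\varepsilon/A)\to\int\{F(y)-yF'(0)\}\Lambda(dy). \tag{E.2}$$
To see this, subtract the linear term using $E\varepsilon=0$, and integrate by parts. Dominated convergence applies because $A^\alpha P(|\varepsilon|>Ay)\le Cy^{-\alpha}$ and $1<\alpha<2$.

We have $\|\Upsilon_j\|\le Ck$ and $\|\Upsilon_j'\|\le C$, and $\Upsilon_j'$ is Lipschitz with constant $C/k$. If $z_j\to z$ and $k/A\to b\in(0,\infty]$, Lemma 1 gives
$$A^{-1}\Upsilon_j(Ay)\to B(z)J_{bf(z)}(y),$$
and the derivatives in $y$ converge as well.

*Step 3.* For (i), apply (E.2) with $A=n^{1/\alpha}$ and $F_n(y)=\exp\{\mathrm it^\top\Upsilon_j(Ay)/A\}-1$. Multiplying the characteristic functions over $j$ gives $M^*/n^{1/\alpha}\to\Xi$ in distribution. Here $nk^{1-\alpha}=O(n^{1/\alpha})$, so Step 1 transfers the limit to $M$.

For (ii) and (iii), apply (E.2) with $A=k$ to $t^\top\Upsilon_j(ky)/k$ and to its square. By the scaling of $\Lambda$, uniformly in $j$,
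$$E\Upsilon_j(\varepsilon)=k^{1-\alpha}\Big[f(z_j)^{1-\alpha}B(z_j)\int\{J(y)+\gamma y\}\Lambda(dy)+o(1)\Big],$$
$$E\{t^\top\Upsilon_j(\varepsilon)\}^2=k^{2-\alpha}\Big[f(z_j)^{2-\alpha}\{t^\top B(z_j)\}^2\int J^2d\Lambda+o(1)\Big].$$
When $k^\alpha=o(n)$, we have $nk^{2-\alpha}=o\{(nk^{1-\alpha})^2\}$, and Chebyshev's inequality gives (ii). In the symmetric case the summands are centred and bounded by $Ck=o\{(nk^{2-\alpha})^{1/2}\}$. Lindeberg's theorem gives (iii). Lemma 5 completes the proof. □

*Proof of Corollary 1.* If $E|\varepsilon|^{q^*}<\infty$, dominated convergence gives $L(t)=o(t^{1-q^*})$. By the definition of $q^*$, this implies (2.3).

For the converse, choose $\alpha\in(q,q^*)$ with $\alpha(1-d\theta)\ne1$. Then $\kappa$ is $0$ or $\infty$. In parts (i) and (ii) of Theorem 3,
$$\sqrt n\,\pi_n\asymp\sqrt nh^2\max(n^{1/\alpha-1},k^{1-\alpha})\to\infty .$$
It suffices to construct a model with $\Xi\ne0$.

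Take $f$ smooth and nonconstant, $m=f$, $\nu=0$, and $u$ standard normal and independent of $z$. Then $B\not\equiv0$, which settles the case $\kappa=\infty$. Integration by parts gives
$$E\{f(z)^{1-\alpha}B(z)\}=\frac{\alpha\mu_2}2\int f^{1-\alpha}\|\nabla f\|^2>0 .$$
Also $\int\{J(y)+\gamma y\}\Lambda(dy)=\int K^\alpha\cdot\int H\,d\Lambda$. So for $\kappa=0$ we need an error law with $\int H\,d\Lambda\ne0$.

Let $G_0$ and $H_0$ be the functions $G$ and $H$ for standard normal errors. The curve $\mu\mapsto(\mu,G_0(\mu))$ is odd and is not a line. Hence the pairs $(E\varepsilon,E\psi(\varepsilon))$ arising from finite mixtures of laws $N(\mu,1)$ fill a neighbourhood of the origin. Mix a suitable one with a small multiple of a Pareto$(\alpha)$ law convolved with $N(0,1)$. This gives a law $F_1$ with a Lipschitz density, $E\varepsilon=E\psi(\varepsilon)=0$ and $c_+>0=c_-$.

Now let $\varepsilon\sim(1-\delta)N(0,1)+\delta F_1$. For the Huber and LAD losses, $G_0'$ has a strict maximum at zero, so $H_0>0$ on $(0,\infty)$. The function $H$ is affine in $\delta$. Hence $\int_0^\infty H(y)y^{-\alpha-1}dy>0$ for small $\delta>0$, as required. □

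### Appendix F Proof of Theorem 4

Let $\mathcal C(v)=E\{\Psi(0)\Psi(v)\}$. This function is continuous, since $Z$ is continuous in probability and $Z(0)$ has a density. The limits in Lemma 3(i) put no mass on the discontinuities of the relevant functions. Hence, uniformly over $i\ne l$ with $\|v_{il}\|\le2$,
$$E\psi(r_i)\to E\Psi(0),\qquad E\psi^2(r_i)\to\sigma_*^2+\mathcal C(0),\qquad E\psi(r_i)\psi(r_l)-\mathcal C(v_{il})\to0. \tag{F.1}$$
The same holds with $e_i$ and $e_l$ in place of $r_i$ and $r_l$.

Expanding $\omega_j^2$ and using Lemma 1(i), we obtain, uniformly in $j$,
$$E\omega_j^2\to\sigma_*^2+\mathcal C(0)-2\int K(v)\mathcal C(v)\,dv+\iint K(v)K(v')\mathcal C(v-v')\,dv\,dv'=\tau^2 .$$
The $\omega_j$ are bounded, and $\omega_j$ is independent of $\omega_l$ when $\|v_{jl}\|>4$. Therefore $n^{-1}\sum_j\omega_j^2\Sigma(z_j)\to\tau^2\Sigma$ in probability.

The field $\Psi$ is nondegenerate, and its covariance function has compact support. It thus has a nonzero spectral density $\varphi$, with $\int\varphi=\operatorname{var}\Psi(0)$. Consequently
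$$\tau^2-\sigma_*^2=\int|1-\widehat K(\xi)|^2\varphi(\xi)\,d\xi>0, \tag{F.2}$$
because $\widehat K(\xi)<1$ for $\xi\ne0$.

Next, $T$ is a sum of $n$ bounded terms with a dependency graph of degree at most $Ck$. Its variance is $O(nk)$, so (F.1) gives $T/n\to E\Psi(0)\,EB(z)$ in probability.

In the symmetric case, $ET=0$ and $\mathcal C(v)=0$ for $\|v\|\ge2$. By (F.1) and Lemma 1,
$$\frac{\operatorname{var}(T)}{nk}\to E\{f(z)B(z)B(z)^\top\}\int\mathcal C(v)\,dv .$$
By [9, Theorem 2], a sum of $n$ uniformly bounded variables with a dependency graph of degree at most $D$ and standard deviation $\sigma_n$ is asymptotically normal if $(n/D)^{1/3}D/\sigma_n\to0$. For a linear form in $T$ with positive limiting variance, this ratio is $O\{(k/n)^{1/6}\}$. Linear forms with zero limiting variance are handled by Chebyshev's inequality. Thus $T/\sqrt{nk}\to\Xi$ in distribution, which corresponds to $\pi_n=h^{2+d/2}$. Lemma 5 completes the proof. □
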